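\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\fK}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\Jac}{\mathbf{J}}
\newcommand{\Regret}{\texttt{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of Logarithmic Regret for Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agarwal, Hazan and Singh proved that online gradient descent controls a known linear
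system, under stochastic noise and changing strongly convex costs, with regret
$O(\log^7 T)$. Their proof inverts a Toeplitz matrix and passes through online learning
with memory.

We give a short, self-contained proof for the same algorithm. It replaces the first step by
one use of the Cauchy--Schwarz inequality and the second by one linear recursion. The proof
yields regret $O(\log T)$, does not need diagonalizability, and also covers the natural
gradient method.
\end{abstract}

\section{Introduction}

Online gradient descent has logarithmic regret on strongly convex losses
\cite{hazan2007logarithmic}. Two obstacles arise when this fact is applied to control. A
controller has many more parameters than the cost has arguments, so strong convexity may
be lost in the parametrization. Moreover, the present cost depends on all past decisions
through the state.

Agarwal, Hazan and Singh \cite{ahs} overcame both. For the first, they diagonalize the
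closed-loop dynamics, invert a complex Toeplitz matrix explicitly, and split into cases
according to the size of the input matrix. For the second, they combine online learning
with memory \cite{anava2015online} with approximation and Lipschitz estimates imported
from \cite{agarwal2019online}. Later proofs of fast rates reach more general settings by
working in the frequency domain or by changing the algorithm.

We show that the original theorem needs none of these tools. Our proof relies on no outside
result, and includes even the standard analysis of gradient descent.

\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Algorithm & Noise & Regret & Curvature argument\\
\hline\hline
\cite{ahs} & gradient descent & stochastic & $O(\log^7T)$ & Toeplitz inverse\\
\hline
\cite{ssh} & gradient descent & semi-adversarial & $\mathrm{poly}(\log T)$ & Z-transform\\
\hline
\cite{simchowitz} & Newton-type & adversarial & $\mathrm{poly}(\log T)$ & Z-transform\\
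\hline
\cite{xu} & weights on a cover & adversarial & $O(d_xd_u\log T)$ & regret--variance bound\\
\hline
{\bf here} & gradient descent & stochastic & $O(\log T)$ & Cauchy--Schwarz\\
\hline
\end{tabular}
\end{center}

\subsection{Our Results}

The state $x_t\in\mathbb{R}^{d_x}$ responds to the action $u_t\in\mathbb{R}^{d_u}$ and the
noise $w_t$ according to
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
and the learner pays $c_t(x_t,u_t)$. The algorithm of \cite{ahs} fixes a stabilizing matrix
$\fK$ and learns the coefficients $M$ of the policy
\[
u_t+\fK x_t=\sum_{i=1}^H M^{[i-1]}w_{t-i}.
\]
Written this way, the policy explains why strong convexity survives. The left side is a
fixed linear function of the \emph{current} state and action. The right side is a sum of
uncorrelated terms, and its mean square is at least $\sigma^2\|M\|_F^2$ when the noise
covariance is at least $\sigma^2I$. Hence two distant policies produce state--action pairs
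that are distant in mean square. The matrices $A$ and $B$ do not enter this argument.

We use that mean-square distance throughout the proof. With respect to it, the surrogate
costs inherit the curvature and the Lipschitz constant of $c_t$ unchanged. The same distance
bounds the price of changing policy, so losses with memory are never introduced. We obtain
the following bounds for online gradient descent (OGD) and online natural gradient (ONG).
The parameters are defined in Sections~\ref{sec:setting} and~\ref{sec:main}.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Bound in \cite{ahs} & Bound here\\
\hline\hline
OGD & $\frac{G^2W^4}{\alpha\sigma^2}\log^7T$ & $\frac{G^2W^4}{\alpha\sigma^2}\log T$\\
\hline
ONG & $\frac{GW^2}{\alpha\mu}\log^7T$ & $\frac{GW^2}{\alpha}\min\{G,\mu^{-1}\}\log T$\\
\hline
\end{tabular}
\end{center}

\subsection{Related Work}

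Strong stability is due to Cohen et al.\ \cite{cohen2018online}. The policy class, and the
formula that represents a linear controller within it, come from \cite{agarwal2019online}.
Both algorithms are those of \cite{ahs}, where the mean-square norm already appears in the
analysis of the natural gradient. Cassel and Koren \cite{cassel} and Ito and Tsuchiya
\cite{ito} reuse the strong convexity bound of \cite{ahs}, together with its
diagonalizability hypothesis. The latter obtain $O(\log^{5.5}T)$ regret and allow unbounded
and degenerate noise.

The closest work on curvature is that of Simchowitz, Singh and Hazan \cite{ssh}, who treat
smooth costs under partial observation, and of Simchowitz \cite{simchowitz}. Lemma~3.1 of
\cite{simchowitz} shows that the convolution taking added inputs to outputs and actions has
invertibility modulus at least $\frac14\min\{1,\|\fK\|^{-2}\}$. It is proved with
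Z-transforms and a singular value bound for block matrices. A curvature constant that
depends on $\|\fK\|$ alone was therefore known. Our Lemma~\ref{lem:sc} expresses the same
phenomenon, and its point is that the inversion can be done within a single time step.

The closest work on memory is that of Xu \cite{xu}, who reduces control to online learning
with switching costs through a recursion for the tracking error
\cite[Section~3.2]{xu}. Our recursion \eqref{eq:error} is that identity with a term added
for truncation. We apply it to the learner and to the comparator alike, so that it accounts
for every approximation in the proof. Xu also obtains $O(d_xd_u\log T)$ regret under
adversarial noise, with a different algorithm that need not be efficient. For general convex
costs, Kumar, Dean and Kleinberg \cite{kumar} had earlier removed the logarithmic factors
caused by finite memory. The results of \cite{ito,ssh,simchowitz,xu} cover settings that we
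do not address.

\section{Problem Setting}\label{sec:setting}

The system \eqref{eq:lds} starts at $x_1=0$ and runs for $T\ge3$ rounds. As in \cite{ahs},
the dynamics and the law of the noise are available to the learner, and the costs form an
arbitrary sequence that does not depend on the noise. The function $c_t$ is revealed after
$u_t$ is chosen. The cost of a controller $\mathcal{A}$ is
\[
J_T(\mathcal{A})=\E\sum_{t=1}^Tc_t(x_t,u_t),
\]
and $J_T(K)$ denotes the cost of $u_t=-Kx_t$.

\paragraph{Assumptions.} These are the two assumptions of \cite{ahs}.

\begin{assumption}\label{ass:noise}
We have $\|B\|\le\kappa_B$. The $w_t$ are i.i.d., with $\E w_t=0$, $\|w_t\|\le W$ and
$\Sigma:=\E[w_tw_t^\top]\succeq\sigma^2I$ for some $\sigma>0$.
\end{assumption}

\begin{assumption}\label{ass:cost}
Each $c_t$ is differentiable and $\alpha$-strongly convex, and
$\|\nabla_xc_t(x,u)\|,\|\nabla_uc_t(x,u)\|\le GD$ whenever $\|x\|,\|u\|\le D$.
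\end{assumption}

The gradient bound is needed only for the single radius $D$ in \eqref{eq:radius}. Note that
$\Sigma\preceq W^2I$. Also $\alpha\le G$, because for $\|x\|=D$,
\[
4\alpha D^2\le\ip{\nabla_xc_t(x,0)-\nabla_xc_t(-x,0)}{2x}\le4GD^2 .
\]

\begin{definition}[Stability]
Let $\kappa\ge1$ and $0<\gamma<1$. A matrix $K$ is $(\kappa,\gamma)$-stable if
$\|K\|\le\kappa$ and $\|(A-BK)^j\|\le\kappa^2(1-\gamma)^j$ for all $j\ge0$.
\end{definition}

Diagonal strong stability, the condition in \cite{ahs}, asks that $A-BK=Q\Lambda Q^{-1}$ with
$\Lambda$ diagonal, $\|\Lambda\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. It implies
ours, since $(A-BK)^j=Q\Lambda^jQ^{-1}$.

\paragraph{Regret Formulation.}
Let $\K$ be the set of $(\kappa,\gamma)$-stable matrices, which contains the comparator class
of \cite{ahs}. We bound
\[
\Regret=J_T(\mathcal{A})-\min_{K\in\K}J_T(K).
\]

\section{Preliminaries}

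\paragraph{Notation.}
Unmarked norms are Euclidean for vectors and spectral for matrices. A tuple of matrices is
identified with the vector of its entries, whose Euclidean norm is $\|\cdot\|_F$. We write
$a\lesssim b$ or $a=O(b)$ if $a\le Cb$, where $C$ is a fixed polynomial in $\kappa$,
$\kappa_B$, $\gamma^{-1}$ and the radius $R$ below. In particular, $C$ does not depend on
$T$, $H$ or the dimensions.

\subsection{Reference Policy Class}

Fix $\fK\in\K$, an integer $H\ge\gamma^{-1}\log T$ and a radius $R\ge2\kappa^3$. Then
$(1-\gamma)^H\le1/T$. The policies range over\footnote{In \cite{ahs},
$H=\gamma^{-1}\log(T\kappa^2)$ and $R=\kappa^3\kappa_B(1-\gamma)$. The upper bound $\kappa_B$
should there be taken large enough that $R\ge2\kappa^3$; compare \cite{cassel,ito}. Some such
convention is necessary. For the scalar system with $A=B=\kappa_B=0$, $\fK=1$ and
$c_t=x^2+u^2$, one would otherwise have $\M=\{0\}$ and linear regret.}
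\[
\M=\big\{M=(M^{[0]},\dots,M^{[H-1]}):\ \|M^{[i]}\|\le R(1-\gamma)^i\big\}.
\]

\subsection{Evolution of State}

Call $u_t+\fK x_t$ the \emph{offset} of a controller at time $t$. With $\tA=A-B\fK$, the
dynamics read
\begin{equation}\label{eq:state}
x_{t+1}=\tA x_t+w_t+B(u_t+\fK x_t),
\qquad\text{where}\quad \sum_{j\ge0}\|\tA^j\|\le\Gamma:=\kappa^2/\gamma .
\end{equation}
Set
\begin{equation}\label{eq:radius}
S=RW/\gamma,\qquad D=\kappa\Gamma(W+\kappa_BS)+S,\qquad L=\sqrt2\,GD,
\end{equation}
so that $S,D\lesssim W$ and $L\lesssim GW$. If all offsets have norm at most $S$, then
unrolling \eqref{eq:state} gives $\|x_t\|\le\Gamma(W+\kappa_BS)$, and
$\|u_t\|\le\kappa\|x_t\|+S$. The pair $(x_t,u_t)$ then lies in the convex set
$\Z=\{(x,u):\|x\|,\|u\|\le D\}$, on which $\|\nabla c_t\|\le L$.

\subsection{Surrogate State and Surrogate Cost}

Extend the noise to an i.i.d.\ sequence $(w_t)_{t\in\mathbb{Z}}$. The terms with $t\le0$
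serve only to define the surrogates and never act on the system.

\begin{definition}[Surrogates \cite{ahs}]\label{def:surrogate}
The surrogate offset, state and action of $M$ are
\[
s_t(M)=\sum_{i=1}^HM^{[i-1]}w_{t-i},\qquad
y_t(M)=\sum_{j=0}^H\tA^j\big(w_{t-1-j}+Bs_{t-1-j}(M)\big),\qquad
v_t(M)=s_t(M)-\fK y_t(M).
\]
With $z_t(M)=(y_t(M),v_t(M))$, the surrogate cost is $f_t(M)=\E\,c_t(z_t(M))$.
\end{definition}

For $M\in\M$ we have $\|s_t(M)\|\le S$, and so $z_t(M)\in\Z$ by the same estimate as above.

\begin{definition}[Mean-Square Norm]
Let $\Jac_t$ be the Jacobian of the random affine map $z_t$, and let
$P=\E[\Jac_t^\top\Jac_t]$, which does not depend on $t$. Define
\[
\|\Delta\|_P^2=\ip{\Delta}{P\Delta}=\E\|z_t(M+\Delta)-z_t(M)\|^2 .
\]
\end{definition}

Since the noise is bounded, we may differentiate under the expectation:
$\ip{\nabla f_t(M)}{\Delta}=\E\ip{\nabla c_t(z_t(M))}{\Jac_t\Delta}$. Strong convexity of
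$c_t$ and the bound $\|\nabla c_t\|\le L$ on $\Z$ now give, for $M\in\M$ and all $\Delta$,
\begin{equation}\label{eq:inherit}
f_t(M+\Delta)\ge f_t(M)+\ip{\nabla f_t(M)}{\Delta}+\frac\alpha2\|\Delta\|_P^2,
\qquad
|\ip{\nabla f_t(M)}{\Delta}|\le L\|\Delta\|_P .
\end{equation}

\subsection{Online Convex Optimization}

We recall the bound of Hazan, Agarwal and Kale \cite{hazan2007logarithmic} and its proof. In
this lemma alone, norms, gradients and the projection $\Pi_\M$ refer to an arbitrary inner
product.

\begin{lemma}\label{lem:ogd}
Suppose that on $\M$ each $f_t$ is $\lambda$-strongly convex with $\|\nabla f_t\|\le g$. Let
$M_1\in\M$ and $M_{t+1}=\Pi_\M\big(M_t-\frac1{\lambda t}\nabla f_t(M_t)\big)$. Then for all
$M\in\M$,
\[
\sum_{t=1}^T\big(f_t(M_t)-f_t(M)\big)\le\frac{g^2}{\lambda}\log T,
\qquad
\sum_{t=1}^T\|M_{t+1}-M_t\|\le\frac{2g}{\lambda}\log T .
\]
\end{lemma}

\begin{proof}
Let $a_t=\|M_t-M\|^2$. Projection does not increase distances, so
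$\|M_{t+1}-M_t\|\le\frac g{\lambda t}$ and
$a_{t+1}\le a_t-\frac2{\lambda t}\ip{\nabla f_t(M_t)}{M_t-M}+\frac{g^2}{\lambda^2t^2}$. Hence
\[
f_t(M_t)-f_t(M)\le\ip{\nabla f_t(M_t)}{M_t-M}-\frac\lambda2a_t
\le\frac\lambda2\big((t-1)a_t-ta_{t+1}\big)+\frac{g^2}{2\lambda t}.
\]
Sum over $t$ and use $\sum_{t\le T}1/t\le2\log T$.
\end{proof}

\section{Algorithms \& Statement of Results}\label{sec:main}

Algorithm~\ref{alg:main} restates the two methods of \cite{ahs}. The natural gradient step
projects in $\|\cdot\|_P$, as the regret analysis in \cite[Appendix~B]{ahs} also requires.
Each $f_t$ is an expectation, so the iterates $M_t$ are deterministic.
Assumptions~\ref{ass:noise} and~\ref{ass:cost} are in force throughout.

\begin{algorithm}[ht]
\caption{Online control \cite{ahs}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\fK\in\K$, step sizes $\eta_t$, and any $M_1\in\M$.
\FOR{$t=1,\dots,T$}
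\STATE Play $u_t=-\fK x_t+\sum_{i=1}^{\min\{H,t-1\}}M_t^{[i-1]}w_{t-i}$.
\STATE Receive $c_t$ and $x_{t+1}$, and recover $w_t$ from \eqref{eq:lds}.
\STATE \textbf{Either (OGD):} $M_{t+1}=\Pi_\M\big(M_t-\eta_t\nabla f_t(M_t)\big)$,
projecting in $\|\cdot\|_F$.
\STATE \textbf{Or (ONG):} $M_{t+1}=\Pi_\M\big(M_t-\eta_tP^{-1}\nabla f_t(M_t)\big)$,
projecting in $\|\cdot\|_P$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Online Gradient Update.} The main theorem is the following.

\begin{theorem}\label{thm:ogd}
Let $0<\lambda\le\alpha\sigma^2/(1+\kappa^2)$. With the OGD update and
$\eta_t=1/(\lambda t)$, Algorithm~\ref{alg:main} satisfies
\[
\Regret\lesssim\frac{G^2W^4}{\lambda}\log T .
\]
\end{theorem}

The largest admissible $\lambda$ gives regret
$O\big(\frac{G^2W^4}{\alpha\sigma^2}\log T\big)$, and so does the value
$\lambda=\alpha\sigma^2\gamma^2/(36\kappa^{10})$ used in \cite{ahs}. This proves
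\cite[Theorem~4.1]{ahs} with $\log T$ in place of $\log^7T$.

In view of \eqref{eq:inherit}, strong convexity of $f_t$ is a matter of comparing two norms.
The comparison is proved in Section~\ref{sec:sc}. It also shows that $P$ is invertible.

\begin{lemma}\label{lem:sc}
Let $\|\Delta\|_\Sigma^2=\sum_i\tr\big(\Delta^{[i]}\Sigma\,\Delta^{[i]\top}\big)$. For every
$\Delta$,
\[
\frac{\sigma^2}{1+\kappa^2}\|\Delta\|_F^2
\;\le\;\frac{\|\Delta\|_\Sigma^2}{1+\kappa^2}
\;\le\;\|\Delta\|_P^2
\;\lesssim\;\|\Delta\|_\Sigma^2
\;\le\;\|\Sigma\|\,\|\Delta\|_F^2 .
\]
\end{lemma}

\paragraph{Online Natural Gradient Update.}
Following \cite{ahs}, put $\mu^{-1}=\max_{t\le T,\,M\in\M}\|P^{-1}\nabla f_t(M)\|_F$.

\begin{theorem}\label{thm:ong}
Let $0<\lambda\le\alpha$. With the ONG update and $\eta_t=1/(\lambda t)$,
Algorithm~\ref{alg:main} satisfies
\[
\Regret\lesssim\frac{GW^2}{\lambda}\min\{G,\mu^{-1}\}\log T .
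\]
\end{theorem}

For $\lambda=\alpha$, the second term of the minimum gives \cite[Theorem~4.3]{ahs}. The first
gives a bound free of $\sigma$ for all admissible costs, which
\cite[Corollary~4.5]{ahs} obtains for spherical quadratics.

\section{Reduction to Low Regret with Small Movement}

\begin{lemma}\label{lem:reduction}
If the actions in Algorithm~\ref{alg:main} are formed from any deterministic
$M_1,\dots,M_T\in\M$, then
\[
\Regret\le\sum_{t=1}^Tf_t(M_t)-\min_{M\in\M}\sum_{t=1}^Tf_t(M)
+O\Big(GW^2+GW\sum_{t<T}\|M_{t+1}-M_t\|_P\Big).
\]
\end{lemma}

\begin{proof}
Say that a controller \emph{follows} a deterministic sequence $N_1,\dots,N_T\in\M$ if its
offsets have norm at most $S$ and
\[
r_t:=u_t+\fK x_t-s_t(N_t)\qquad\text{satisfies}\qquad
\|r_t\|\le S(1-\gamma)^{\min\{H,t-1\}}.
\]
The learner follows $(M_t)$. A linear controller $K\in\K$ has offset
\[
(\fK-K)x_t=\sum_{i=1}^{t-1}M_*^{[i-1]}w_{t-i},\qquad
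M_*^{[i]}:=(\fK-K)(A-BK)^i,\qquad \|M_*^{[i]}\|\le2\kappa^3(1-\gamma)^i,
\]
and it follows the constant sequence $M_*=(M_*^{[0]},\dots,M_*^{[H-1]})\in\M$. Indeed, in
both cases the term of lag $i$ has norm at most $RW(1-\gamma)^{i-1}$, and $r_t$ contains
only lags $i>\min\{H,t-1\}$. It therefore suffices to show that every controller which
follows $(N_t)$ satisfies
\begin{equation}\label{eq:follow}
\Big|\,\E\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tf_t(N_t)\Big|
\lesssim GW\Big(W+\sum_{t<T}\|N_{t+1}-N_t\|_P\Big).
\end{equation}

By Definition~\ref{def:surrogate},
\[
y_{t+1}(N_t)=\tA y_t(N_t)+w_t+Bs_t(N_t)-q_t,\qquad
q_t:=\tA^{H+1}\big(w_{t-H-1}+Bs_{t-H-1}(N_t)\big).
\]
Subtracting this from \eqref{eq:state} shows that the error $e_t=x_t-y_t(N_t)$ obeys
\begin{equation}\label{eq:error}
e_{t+1}=\tA e_t+Br_t+q_t+\big(y_{t+1}(N_t)-y_{t+1}(N_{t+1})\big).
\end{equation}
Here $\|e_1\|\le D$. Since $(1-\gamma)^H\le1/T$, we have
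$\sum_t\|r_t\|\le S(\gamma^{-1}+1)$ and $\sum_t\|q_t\|\le\kappa^2(W+\kappa_BS)$. All three
bounds are $O(W)$. The last term of \eqref{eq:error} has expected norm at most
$\|N_{t+1}-N_t\|_P$. When the recursion is unrolled, $e_1$ and each input contribute at most
$\Gamma$ times their norm to $\sum_t\|e_t\|$. Thus
\[
\E\sum_{t=1}^T\|e_t\|\lesssim W+\sum_{t<T}\|N_{t+1}-N_t\|_P .
\]
Finally, $(x_t,u_t)$ and $z_t(N_t)$ both lie in $\Z$, and their difference is
$(e_t,\,r_t-\fK e_t)$. Their costs thus differ by at most
$L\big((1+\kappa)\|e_t\|+\|r_t\|\big)$. As $N_t$ is deterministic,
$\E\,c_t(z_t(N_t))=f_t(N_t)$, and summing over $t$ gives \eqref{eq:follow}.
\end{proof}

\section{Analysis for Online Gradient Descent}

\begin{proof}[Proof of Theorem~\ref{thm:ogd}]
Lemma~\ref{lem:sc} gives $\lambda\|\Delta\|_F^2\le\alpha\|\Delta\|_P^2$ and
$\|\Delta\|_P\lesssim W\|\Delta\|_F$. By \eqref{eq:inherit}, Lemma~\ref{lem:ogd} then applies
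in the norm $\|\cdot\|_F$ with $g\lesssim GW^2$. Inserting its two bounds into
Lemma~\ref{lem:reduction} yields
\[
\Regret\lesssim\frac{g^2}{\lambda}\log T+GW^2+GW^2\,\frac g\lambda\log T
\lesssim\frac{G^2W^4}{\lambda}\log T,
\]
where the term $GW^2$ is absorbed because $\lambda\le\alpha\sigma^2\le GW^2$.
\end{proof}

\section{Analysis for Online Natural Gradient Descent}

\begin{proof}[Proof of Theorem~\ref{thm:ong}]
The gradient of $f_t$ for the inner product $\ip{\cdot}{P\,\cdot}$ is $P^{-1}\nabla f_t$. Let
$g=\max_{t\le T,\,M\in\M}\|P^{-1}\nabla f_t(M)\|_P$. By \eqref{eq:inherit}, we have
$g\le L\lesssim GW$, and Lemma~\ref{lem:ogd} applies in the norm $\|\cdot\|_P$.
Lemma~\ref{lem:reduction} then gives
\[
\Regret\lesssim GW^2+\frac{GWg}{\lambda}\log T .
\]
Lemma~\ref{lem:sc} shows that $g\lesssim\|\Sigma\|^{1/2}\mu^{-1}$, so
$g\lesssim W\min\{G,\mu^{-1}\}$.

It remains to absorb the term $GW^2$. As $\lambda\le\alpha\le G$, we need only
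$\alpha\lesssim\mu^{-1}$. Let $M\in\M$ have the single nonzero block $M^{[0]}=ab^\top$, where
$a,b$ are unit vectors and $b$ is a top eigenvector of $\Sigma$. Strong convexity gives
$4\alpha\|M\|_P^2\le\ip{\nabla f_1(M)-\nabla f_1(-M)}{2M}\le4g\|M\|_P$. Therefore
\[
\alpha\|\Sigma\|^{1/2}=\alpha\|M\|_\Sigma\lesssim\alpha\|M\|_P\le g
\lesssim\|\Sigma\|^{1/2}\mu^{-1}.\qedhere
\]
\end{proof}

\section{Proof of Strong Convexity}\label{sec:sc}

\begin{proof}[Proof of Lemma~\ref{lem:sc}]
The outer inequalities follow from $\sigma^2I\preceq\Sigma\preceq\|\Sigma\|I$. The noise
terms are independent and centered, so $\E\|s_t(\Delta)\|^2=\|\Delta\|_\Sigma^2$ for every
$t$. Write $(y,v)=z_t(\Delta)-z_t(0)$. By Definition~\ref{def:surrogate} and the
Cauchy--Schwarz inequality,
\[
\|s_t(\Delta)\|^2=\|v+\fK y\|^2\le(1+\kappa^2)\big(\|y\|^2+\|v\|^2\big).
\]
Taking expectations gives $\|\Delta\|_\Sigma^2\le(1+\kappa^2)\|\Delta\|_P^2$.

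In the other direction, $\|(y,v)\|\le\|s_t(\Delta)\|+(1+\kappa)\|y\|$ and
$y=\sum_{j=0}^H\tA^jBs_{t-1-j}(\Delta)$. The triangle inequality for the root mean square
gives $\|\Delta\|_P\le\big(1+(1+\kappa)\Gamma\kappa_B\big)\|\Delta\|_\Sigma$.
\end{proof}

\section{Conclusion}

The theorem of \cite{ahs} follows from the textbook analysis of gradient descent and two
facts. The offset $u_t+\fK x_t$ can be read from the current state and action, and a stable
linear recursion amplifies total error by a bounded factor. Neither fact loses a factor of
$H$, which is why a single logarithm remains. The first relies on the stabilizing controller
being a static feedback. For stabilizers with internal state, the frequency-domain analysis
of \cite{ssh,simchowitz} is more general.

\end{document}
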